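# Spectral Gaps and the Complexity of Continuation between Prescribed Zeros

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION AND MAIN RESULTS

We study the cost of moving, by continuation, from one given zero to another. Let

$$f\colon \mathbb C^{n+1}\to\mathbb C^m,\qquad 1\le m\le n,$$

be a system of homogeneous polynomials of degrees $d_1,\dots,d_m\ge1$. These systems form a space $\mathscr H_d$ of dimension $N$, equipped with Weyl's unitarily invariant norm. Put $D=\max d_i$, $d_*=\min d_i$, and $\mathscr D=d_1\cdots d_m$. The zeros of $f$ form a subset $V_f$ of $\mathbb P^n$, which carries the Riemannian distance $d_R(x,y)=\arccos(|\langle x,y\rangle|/\|x\|\|y\|)$. Let $\Sigma$ be the set of systems having a zero at which the derivative is not onto, and let

$$\delta(f)=\operatorname{dist}(f,\Sigma)/\|f\|.$$

The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

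Let $x$ be a unit vector such that $A=Df(x)|_{x^\perp}$ is onto, and let $A^\dagger$ be the Moore–Penrose inverse. Set

$$\beta(f,x)=\|A^\dagger f(x)\|,\qquad \gamma(f,x)=\max\Big(1,\ \max_{j\ge2}\big\|A^\dagger D^jf(x)/j!\big\|^{1/(j-1)}\Big),\qquad \alpha=\beta\gamma .$$

If $\alpha(f,x)\le\alpha_0=1/137$, the projective Newton sequence from $x$ converges quadratically to a zero within distance $2\beta(f,x)$ of $x$, called the associated zero [10, Theorem 3]. Following Dedieu and Smale [10], an *NCM sequence* of complexity $k$ is a sequence of systems and zeros $(F_i,\zeta_i)$, $0\le i\le k$, such that $\alpha(F_{i+1},\zeta_i)\le\alpha_0$ with associated zero $\zeta_{i+1}$. They proved that

$$k\ge c\max\Big(1,\frac{D-1}2\Big)\,d_R(\zeta_0,\zeta_k).\tag{1}$$

This bound involves both ends of the sequence. The usual upper bounds, such as those of Shub and Smale [20], Beltrán and Pardo [4], and Lairez [18], accept whichever zero the path leads to. Short sequences with both ends prescribed are known when the intermediate systems may be built from the two zeros; see [10, Remark 1] and Beltrán and Shub [5]. In practice the systems are not free. One moves a linear slice across a fixed variety, or one moves the parameter of a fixed linear homotopy. These operations underlie witness sets and monodromy methods [21]. Their analysis by Duff *et al.* [11] assumes that the resulting permutations are uniformly distributed.

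Such a family has $\mathscr D$ sheets, in general exponentially many. If the sheets were arranged in a long chain, (1) would miss an exponential obstruction. We show that this can happen only extremely close to a singular family. Our first theorem treats underdetermined systems. We write $\lambda_1$ for the first positive eigenvalue of the Laplacian.

**THEOREM 1.** *Let $m<n$, $f\in\mathscr H_d\setminus\Sigma$, and $L=nD+\log(1/\delta(f))$. For the metric induced on $V_f$ by $\mathbb P^n$,*

$$\lambda_1(V_f)^{-1}\le C\,m^2(n-m)^3\,L/d_* .$$

**COROLLARY 1.** *Under the same hypotheses, any two points of $V_f$ are joined by a path in $V_f$ of length at most*

$$R=C\,m(n-m)^{3/2}(L/d_*)^{1/2}\log(2\mathscr D).$$

*They are also joined by an NCM sequence in which each $F_i$ consists of $f$ and $n-m$ linear forms, and*

$$k\le C\gamma(f)R,\qquad \gamma(f)=\max_{\zeta\in V_f}\gamma(f,\zeta)\le D^2/\delta(f).$$

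*Remark 1.* The earlier general bounds for the intrinsic diameter are powers of $\mathscr D$ [12, 1], and Bogomolov [7] showed that the diameter is unbounded. For one-parameter degenerations, Gromov [13] bounded $\lambda_1$ from below by a power of the distance to the singular fiber. Dai and Yoshikawa [9], and more generally J. Cao (see the introduction of [9]), obtained the reciprocal of a logarithm, with constants depending on the family. For random varieties in a fixed ambient space, Ancona and Gayet obtained a bound exponentially small in a power of $D$ [1], and an inverse polynomial bound for curves [2]. Theorem 1 holds for every nonsingular system and is polynomial in the dimension as well as in the degree.

Now let $m=n$. The linear homotopy between $f$ and $g$ has the solution curve

$$X_{f,g}=\{((t_0:t_1),x)\in\mathbb P^1\times\mathbb P^n:\ t_0f(x)+t_1g(x)=0\}.$$

We call it nonsingular if the $n$ equations have independent differentials along it. It is then connected, being a complete intersection of ample divisors. Let $\Sigma'$ be the set of pairs for which $f\in\Sigma$ or $X_{f,g}$ is singular, and let $\delta(f,g)=\operatorname{dist}((f,g),\Sigma')$. Outside $\Sigma'$, the function $t=t_1/t_0$ makes $X_{f,g}$ a branched covering of $\mathbb P^1$ with $\mathscr D$ sheets. We give it the metric pulled back from $\mathbb P^1$.

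**THEOREM 2.** *Let $m=n$, $\|f\|,\|g\|\le1$, $(f,g)\notin\Sigma'$, and $L=nD+\log(1/\delta(f,g))$. Then*

$$\lambda_1(X_{f,g})^{-1}\le CL .$$

**COROLLARY 2.** *Under the same hypotheses, the following hold.*

(a) *Any zero of $f$ can be continued into any other along a loop in $\mathbb P^1$ that avoids the critical values and has length at most $C\sqrt L\,\log(2\mathscr D)$.*

(b) *Let $0<\varepsilon<1$. Run Brownian motion on $\mathbb P^1$ from $t=0$ for a time $\tau\ge CL\log(2\mathscr D/\varepsilon)$, and return to $0$ along the shortest geodesic. Continuation along this loop takes any given zero of $f$ to a random zero whose law is within $\varepsilon$ of uniform in total variation.*

*Remark 2.* The logarithmic dependence on $\delta$ is optimal in both theorems. Consider the conic $x_1x_2=\varepsilon x_0^2$, or the homotopy $(1-t)x_1^2=(1+\varepsilon-t)x_0^2$. In each case $\delta$ is of order $\varepsilon$, and the curve consists of two halves joined by an annulus of modulus of order $\log(1/\varepsilon)$. Hence $\lambda_1\le C/\log(1/\varepsilon)$.

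Corollary 2 measures length and time on the parameter sphere. For random homotopies we can also count Newton steps.

**THEOREM 3.** *Let $m=n$ and $0<\varepsilon\le1/2$. Let $f,g\in\mathscr H_d$ be independent standard Gaussian systems, and let $\zeta\in V_f$ and $\xi\in V_g$ be chosen uniformly and independently. With probability at least $1-\varepsilon$, there is an NCM sequence from $(f,\zeta)$ to $(g,\xi)$ whose systems are all linear combinations of $f$ and $g$, and for which*

$$k\le(N/\varepsilon)^C .$$

Thus, for most homotopies and most pairs of endpoints, (1) cannot be replaced by a superpolynomial bound, even if the sequence is confined to the homotopy. Like (1), Theorem 3 concerns the shortest sequence. It does not provide an algorithm for finding that sequence.

The proofs rest on potential theory in the space of systems. Place electric charges on the zeros of a square system. Their energy on a curve through these zeros is a superharmonic function of the curve, with a logarithmic lower bound at infinity. This forces all well-conditioned curves through the zeros to have comparable spectral gaps. By changing the square system a few times, we reach a curve whose gap can be computed.

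## 2. PROOFS OF THEOREMS 1 AND 2

Both theorems follow from the comparison principle of Proposition 1, applied to explicit examples.

Let $X$ be a compact connected Riemann surface. Put

$$E(u)=\frac1{2\pi}\int_X|\nabla u|^2\,dA,\qquad \Lambda\psi=\frac1{2\pi}\Delta\psi\,dA .$$

Both are conformally invariant, and $\Lambda\log|z|$ is the unit mass at $0$. For a finite positive measure $\mu$, let $P(\mu)$ be the least constant such that

$$\inf_b\|u-b\|_{L^2(\mu)}\le P(\mu)\,E(u)^{1/2}$$

for all smooth $u$, where $b$ ranges over the constants. If $\pi\mu$ is the area measure of a conformal metric, then $\lambda_1=2/P(\mu)^2$.

Given a nonconstant holomorphic map $t\colon X\to\mathbb P^1$, let $\sigma$ be the pull-back of the uniform probability measure on $\mathbb P^1$. We write $P(X,t)=P(\sigma)$. Note that $P(X,1/t)=P(X,t)$.

**PROPOSITION 1.** *Let $Z\subset\mathbb C$ be finite, and let $\mathscr X\to\mathbb C\setminus Z$ be a proper holomorphic submersion whose fibers $X_s$ are connected curves. Let $t\colon\mathscr X\to\mathbb P^1$ be holomorphic and nonconstant on each fiber. Suppose that, for some $0<\eta\le1$,*

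(i) *$Z$ contains neither $1$ nor any point with $|s|<\eta$;*

(ii) *the map $(s,t)$ is a trivial covering over the set $\{s\notin Z,\ (1+|s|)|t|<\eta\}$.*

*Then, for $0<\varepsilon\le1/3$,*

$$P(X_0,t)\le(1+2\varepsilon)\,P(X_1,t)+C\sqrt{\log(1/\varepsilon\eta)} .$$

The estimate involves neither the genus nor the number of sheets. We need three lemmas. The first is a form of Barta's inequality.

**LEMMA 1.** *Let $\mu$ and $\mu'=\mu+\Lambda\psi$ be finite positive measures, where $\psi$ is Lipschitz with oscillation at most $A$. For every smooth $w$,*

$$\|w\|_{L^2(\mu')}\le\|w\|_{L^2(\mu)}+\sqrt{A\,E(w)} .$$

*In particular, $|P(\mu')-P(\mu)|\le\sqrt A$.*

*Proof.* For $a>0$ let $h=a+\max\psi-\psi$, so that $a\le h\le a+A$. Integration by parts gives

$$\int\frac{|w|^2}h\,d(\mu'-\mu)=\frac1{2\pi}\int\nabla\Big(\frac{|w|^2}h\Big)\cdot\nabla h\le\frac1{2\pi}\int\Big(2|\nabla w|\frac{|w||\nabla h|}h-\frac{|w|^2|\nabla h|^2}{h^2}\Big)\le E(w).$$

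Hence $\int|w|^2d\mu'\le(a+A)\big(E(w)+a^{-1}\int|w|^2d\mu\big)$. Now minimize over $a$. ∎

Suppose that $t$ is unramified over $|t|\le r$, where $r\le1$. Let $\sigma_r$ be the pull-back of the uniform probability measure on the circle $|t|=r$. Lemma 1, with $\psi=\log\max(|t|,r)-\frac12\log(1+|t|^2)$, gives

$$|P(\sigma_r)-P(X,t)|\le\sqrt{\log(2/r)} .\tag{2}$$

The preimage of $|t|\le r$ consists of discs indexed by $\Gamma=t^{-1}(0)$. Let $\bar u_\zeta$ be the mean of $u$ on the boundary of the disc at $\zeta$. A *charge* is a unit vector $e\in\mathbb R^\Gamma$ whose coordinates add up to zero. Put

$$Q(e,r)=\sup_u\frac{\big(\sum_\zeta e_\zeta\bar u_\zeta\big)^2}{E(u)},\qquad P_r=\sup_eQ(e,r)^{1/2},$$

where $u$ ranges over nonconstant smooth real functions. If there is only one sheet, put $P_r=0$.

**LEMMA 2.** *We have $P_r\le P(\sigma_r)\le P_r+1$.*

*Proof.* By duality, $P_r^2$ is the best constant in $\inf_b\sum_\zeta(\bar u_\zeta-b)^2\le P_r^2E(u)$. The integral $\int(u-b)^2d\sigma_r$ exceeds $\sum_\zeta(\bar u_\zeta-b)^2$ by the sum of the variances of $u$ on the circles. By Fourier expansion,

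$$\text{the variance of }u\text{ on the boundary of a disc is at most its energy on that disc.}\tag{3}$$

So this sum is at most $E(u)$. ∎

In the setting of Proposition 1, hypothesis (ii) identifies the sets $\Gamma$ for all $s$. Fix a charge $e$, and write $Q_s(r)$ for $Q(e,r)$ on $X_s$. Results like the superharmonicity below are known from the variation formulas of Yamaguchi and his collaborators [16] and from the theory of height pairings [15]. We also need a Harnack inequality, so we give a proof.

**LEMMA 3.** *The quantity $Q_s(r)+\log r$ does not depend on $r<\eta/(1+|s|)$. On any disc in $\mathbb C\setminus Z$ on which $(1+|s|)r<\eta$, the function $s\mapsto Q_s(r)$ is the pointwise minimum of a family of nonnegative harmonic functions. In particular, it is continuous and superharmonic.*

*Proof.* Over the disc, the family with its marked discs is smoothly trivial. Let $p$ be the genus. Choose disjoint simple closed curves $a_1,\dots,a_p$, varying continuously with $s$ and avoiding the marked discs, whose complement $X^\circ$ is connected, and hence planar.

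For $y\in\mathbb R^p$, let $\phi$ be the unique meromorphic differential with at most simple poles on $\Gamma$, residues $-e_\zeta$, and periods $2\pi iy_j$ along the $a_j$. It depends holomorphically on $s$. All its periods on $X^\circ\setminus\Gamma$ are imaginary, so $\operatorname{Re}\phi=dU$ there. Near $\zeta$, the function $U$ is $e_\zeta\log(1/|t|)$ plus a harmonic function. Across $a_j$ it has a constant jump $z_j$.

Define $\tilde U$ by replacing $\log(1/|t|)$ with $\log(1/r)$ inside the marked discs. With suitable sign conventions for the jumps, Green's formula on $X^\circ$ gives

$$H_y(s):=E(\tilde U)=\sum_\zeta e_\zeta\bar U_\zeta+\sum_jy_jz_j .$$

Each $z_j$ is the real part of a period of $\phi$. Each difference $\bar U_\zeta-\bar U_{\zeta'}$ is an average of real parts of integrals of $\phi$ between holomorphic sections of the family, namely sections on which $t$ is constant. Since $\sum e_\zeta=0$, it follows that $H_y$ is harmonic in $s$. It is nonnegative because it is an energy.

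For a smooth function $u$ on $X_s$, the boundary terms along the two sides of $a_j$ cancel, and

$$\frac1{2\pi}\int\nabla\tilde U\cdot\nabla u=\sum_\zeta e_\zeta\bar u_\zeta .$$

By the Cauchy–Schwarz inequality, $Q_s(r)\le H_y(s)$. Equality holds if all the jumps vanish, as one sees by letting $u$ tend to $\tilde U$.

For each $s$ this occurs for some $y$. Indeed, $\Lambda U=-\sum e_\zeta\delta_\zeta$ has a solution on $X_s$, and $2\partial U$ is then one of the differentials $\phi$. For this solution $Q_s(r)=\sum e_\zeta\bar U_\zeta$, and $\bar U_\zeta-e_\zeta\log(1/r)$ does not depend on $r$. This proves the first assertion. Continuity follows from Harnack's inequality. ∎

*Proof of Proposition 1.* The function $V(s)=-Q_s(r)-\log r$ is subharmonic on $\mathbb C\setminus Z$. Since $Q_s\ge0$,

$$V(s)\le\log\big((1+|s|)/\eta\big).$$

Thus $V(s)-\log(|s|/\varepsilon\eta)$ is subharmonic and bounded above on $\{|s|>\varepsilon\eta\}\setminus Z$. For such functions the maximum principle allows the finite exceptional set $Z\cup\{\infty\}$. So there is $s_0$ with $|s_0|=\varepsilon\eta$ and $V(1)-\log(1/\varepsilon\eta)\le V(s_0)$. With $r=\eta/3$, this reads

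$$Q_{s_0}(r)\le Q_1(r)+\log(1/\varepsilon\eta).$$

By Lemma 3, there is a nonnegative harmonic function on $|s|<\eta$ that majorizes $Q_s(r)$ and equals it at $s_0$. Harnack's inequality gives

$$Q_0(r)\le\frac{1+\varepsilon}{1-\varepsilon}\,Q_{s_0}(r)\le(1+3\varepsilon)\big(Q_1(r)+\log(1/\varepsilon\eta)\big).$$

The point $s_0$ depends on the charge, but the final inequality holds for every charge. Take the supremum over $e$, and apply Lemma 2 and (2) to $X_0$ and $X_1$. ∎

To apply Proposition 1 we must keep the intermediate systems away from certain *exceptional sets*. These are the sets $\Sigma$ and $\Sigma'$ and the set of $(n+1)$-tuples of forms with a common zero, for degrees at most $D$ and at most $n+1$ variables, together with their preimages under surjective linear maps. The next estimate is of a standard kind; see [8].

**LEMMA 4.** *Let $W$ be an exceptional set in $\mathbb C^M$, $M\le3N$, and let $z$ be uniformly distributed in a ball of radius $\theta$. Then*

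$$\operatorname{Prob}(\operatorname{dist}(z,W)<\eta)\le e^{CnD}\,\eta/\theta .$$

*Proof.* The set $W$ is a proper algebraic subset, by Bertini's theorem. Take as additional unknowns the zero, the homotopy parameter, and a covector annihilating the derivative. Then each of the conditions defining $W$ is expressed by at most $2n+3$ equations of degree at most $D+2$. By the Bézout inequality [17], $W$ lies in a hypersurface $H$ of degree $B\le2(D+2)^{2n+3}$.

Let $v_j=\pi^j/j!$. The part of $H$ in a ball of radius $a$ has volume at most $Bv_{M-1}a^{2M-2}$. It has volume at least $v_{M-1}a^{2M-2}$ if the center lies on $H$. So, if $\operatorname{dist}(z,H)<\eta$, the ball of radius $(M+1)\eta$ about $z$ meets $H$ in volume at least $v_{M-1}(M\eta)^{2M-2}$. Integrating over $z$ bounds the probability by

$$B\,\big(1+(M+1)\eta/\theta\big)^{2M-2}(1+1/M)^{2M-2}(M+1)^2(\eta/\theta)^2 .$$

This is at most $e^4B\eta/\theta$ when $\eta\le\theta/(M+1)^2$. For larger $\eta$ the lemma is trivial, since $N\le n2^{n+D}$. ∎

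We shall often use the bound $\|D^jh(x)/j!\|\le\binom Dj\|h\|$ for unit vectors $x$. It holds because the Weyl norm is the Frobenius norm of the associated symmetric tensors. We also have

$$\|Dh(x)^\dagger\|\le1/\operatorname{dist}(h,\Sigma)\qquad\text{if }h(x)=0,\ \|x\|=1.\tag{4}$$

To see this, let $B$ be the rank one matrix corresponding to the least singular value of $Dh(x)$. Subtracting from $h$ the system $z\mapsto\big(\langle z,x\rangle^{d_i-1}(Bz)_i\big)_i$, which has norm at most $\|B\|$, makes the zero $x$ singular. These two bounds give $\gamma(f)\le D^2/\delta(f)$.

**LEMMA 5.** *Let $m<n$, $f\notin\Sigma$, and $\|\tilde f-f\|\le c\,\delta(f)^2\|f\|/nD^2$. Then $\tilde f\notin\Sigma$, and the ratio $\lambda_1(V_{\tilde f})/\lambda_1(V_f)$ lies between two positive universal constants.*

*Proof.* Assume $\|f\|=1$. Let $h_\tau=f+\tau(\tilde f-f)$ for $0\le\tau\le1$, and consider the vector field $-Dh_\tau(x)^\dagger(\tilde f-f)(x)$. Its flow carries the unit zeros of $f$ to those of $h_\tau$ and commutes with scalar multiplication. By (4), along these zeros its derivative has norm at most $CD^2\delta(f)^{-2}\|\tilde f-f\|\le1/n$. The flow therefore induces an $e^{1/n}$-bi-Lipschitz diffeomorphism from $V_f$ to $V_{\tilde f}$. It distorts lengths and volumes by bounded factors. ∎

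We now prove Theorem 1 for curves. On a curve in $\mathbb P^n$, let $\omega$ denote the area measure divided by $\pi$. Locally, $\omega=\Lambda\log\|x\|$.

**PROPOSITION 2.** *If $m=n-1$ and $f\notin\Sigma$, then $\lambda_1(V_f)^{-1}\le Cm^2L/d_*$, where $L=nD+\log(1/\delta(f))$.*

The comparison curve is of Fermat type.

**LEMMA 6.** *Let $m=n-1$ and $r_j=1+j/m$, and define*

$$p_j=x_{j+1}^{d_j}-x_0^{d_j}+(x_1/r_j)^{d_j},\qquad1\le j\le m.$$

*Then $\delta(p)\ge e^{-CnD}$ and $\lambda_1(V_p)^{-1}\le C\log(2m)$.*

*Proof.* Suppose that a system within distance $\varepsilon$ of $p$ has a singular unit zero $x$. Then $\|p(x)\|\le\varepsilon$, and $\|\lambda Dp(x)\|\le D\varepsilon$ for some unit covector $\lambda$. Assume that $\varepsilon\le(Kn)^{-KD}$, with $K$ a large constant.

Put $g_j=x_0^{d_j}-(x_1/r_j)^{d_j}$ and $M=\max(|x_0|,|x_1|)$. Since $|x_{j+1}|\le2M+\varepsilon^{1/D}$, we have $M\ge c/\sqrt n$. The $r_j$ are $1/m$ apart. So, for all $j$ with at most one exception $j_0$,

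$$|g_j(x)|\ge\big||x_0|-|x_1|/r_j\big|^{d_j}\ge(M/10m)^D=:a .$$

For these $j$ we get $|x_{j+1}|^{d_j-1}\ge a/2$, and hence $|\lambda_j|\le2D\varepsilon/a$. Thus $j_0$ exists and $|\lambda_{j_0}|\ge1/2$. The first two columns of $Dp(x)$ now give $\|\nabla g_{j_0}(x)\|\le CnD^2\varepsilon/a$. But $\|\nabla g_{j_0}(x)\|\ge(M/2)^D$, which is a contradiction for large $K$. This proves the bound on $\delta(p)$.

The function $t=x_1/x_0$ is the quotient map of $V_p$ by the group $G=\prod_j\mathbb Z/d_j$, whose $j$th factor multiplies $x_{j+1}$ by roots of unity. Decompose a function $u$ according to the characters $\chi$ of $G$. The components $u_\chi$ are orthogonal for both $E$ and $L^2(\sigma)$. The invariant component is handled by the Poincaré inequality on $\mathbb P^1$.

Suppose that $\chi$ is nontrivial on the $j$th factor. Put $w=1-(t/r_j)^{d_j}$ and $b=1/8m$. On the set $|w|\le b$ we have $||t|-r_j|\le1/4m$, so no other factor of $G$ has a fixed point there. This set is therefore a union of discs with coordinate $x_{j+1}/x_0$, each of which is rotated by the $j$th factor. So $u_\chi$ has mean zero on each boundary circle.

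Let $\mu$ be the sum of the uniform probability measures on these circles. By (3), $\int|u_\chi|^2d\mu\le E(u_\chi)$. Moreover $\mu-\sigma=\Lambda\psi$, where

$$\psi=d_j^{-1}\log\max(|w|,b)-\tfrac12\log(1+|t|^2)$$

has oscillation at most $C\log(2m)$. Lemma 1 gives $\int|u_\chi|^2d\sigma\le C\log(2m)E(u_\chi)$. Summing over $\chi$, we obtain $P(\sigma)^2\le C\log(2m)$.

Finally, $1\le\|x\|^2/(|x_0|^2+|x_1|^2)\le2m+1$ on $V_p$. So Lemma 1 gives the same bound for $P(\omega)^2$. ∎

*Proof of Proposition 2.* Assume $\|f\|=1$. Take $\theta=e^{-CL}$ so small that Lemma 5 applies to perturbations of size $\theta$ of both $f$ and $p$. By Lemma 4, the ball of radius $\theta$ about $(f,p,0)$ in $\mathscr H_d^3$ contains a triple with the following properties, for some $\eta\ge e^{-CL}$. We call this triple $(f,p,q)$.

(a) For $0\le j\le m$, the system $(p_1,\dots,p_j,f_{j+1},\dots,f_m)$ is at distance at least $\eta$ from $\Sigma$.

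(b) For $1\le j\le m$, the square system $F_j=(p_1,\dots,p_j,f_j,\dots,f_m)$ is at distance at least $\eta$ from the singular systems.

(c) For $1\le j\le m$, the system $(F_j,q_j)$ is at distance at least $\eta$ from the systems having a zero.

Let $Y_j$ be the curve defined by the system in (a), and let $P(Y_j)$ denote $P(\omega)$ on $Y_j$. By Lemmas 5 and 6, it suffices to bound $P(Y_0)$, and we know that $P(Y_m)^2\le C\log(2m)$.

Fix $j\ge1$. Let $X_s$ be the curve defined by

$$p_1,\dots,p_{j-1},\quad f_j+s(p_j-f_j),\quad f_{j+1},\dots,f_m,$$

so that $X_0=Y_{j-1}$ and $X_1=Y_j$. Let $Z$ be the finite set of $s$ for which this system is singular. The other curves are connected, being complete intersections. By (c), $t=(p_j-f_j)/q_j$ is a holomorphic map to $\mathbb P^1$ on the whole family.

The fiber over a finite value $t$ is the zero set of the system obtained from $F_j$ by replacing $f_j$ with $f_j+stq_j$ and $p_j$ with $p_j-(1-s)tq_j$. By (b), these zeros are simple on the contractible set $(1+|s|)|t|<\eta/4$. Together with (a), this shows that Proposition 1 applies, with $\eta/4$ in place of $\eta$.

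On $X_0$ and $X_1$ we have $\sigma-d_j\omega=\Lambda\psi$, where

$$\psi=\tfrac12\log\big((|p_j-f_j|^2+|q_j|^2)/\|x\|^{2d_j}\big).$$

At a unit vector $x$, subtracting $h(x)\langle\cdot,x\rangle^{\deg h}$ from a form $h$ makes it vanish and changes it by $|h(x)|$ in norm. So (c) gives $\log\eta\le\psi\le C$ on both curves. By Lemma 1, $P(\sigma)$ and $\sqrt{d_j}\,P(\omega)$ differ by at most $C\sqrt L$. Proposition 1 with $\varepsilon=1/3m$ now yields

$$P(Y_{j-1})\le(1+1/m)\,P(Y_j)+C\sqrt{L/d_j}.$$

Iterating over $j$, we obtain $P(Y_0)\le Cm\sqrt{L/d_*}$. ∎

To pass to higher dimension we use the monotonicity formula for complex submanifolds; compare Li and Tian [19]. Averages $\operatorname{av}$ are taken with respect to normalized volume.

**LEMMA 7.** *Let $V\subset\mathbb P^n$ be a smooth variety of dimension $\ell\ge1$ and degree $\mathscr D$. Every intrinsic ball of radius $\pi/2$ has normalized volume at least $1/\mathscr D$. If $u$ is a real eigenfunction with eigenvalue $\lambda$, then $\max u^2\le e^\lambda\mathscr D\operatorname{av}_Vu^2$.*

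*Proof.* The volume of $V$ is $\mathscr Dv_\ell$, where $v_\ell=\pi^\ell/\ell!$. Fix $x\in V$, and put $\varphi(r)=-\log\cos r$ and $\Phi=\varphi(d_R(x,\cdot))$. Since $\Phi$ is a Kähler potential, $\Delta\Phi=2\ell$ on $V$ wherever $\Phi$ is finite. Also $|\nabla\Phi|\le\tan d_R(x,\cdot)$.

Let $I(r)$ be the volume of the intrinsic ball of radius $r<\pi/2$ about $x$. The divergence theorem gives $2\ell I\le I'\tan r$ almost everywhere. Hence $I(r)\ge v_\ell\sin^{2\ell}r$.

Next let $I(r)$ be the integral of $u^2$ over $\{d_R(x,\cdot)<r\}$. Since $\Delta u^2\ge-2\lambda u^2$, Green's formula gives $2\ell I\le I'\tan r+2\lambda\varphi(r)I$. Integrate this inequality, using $I(r)\sim u(x)^2v_\ell r^{2\ell}$ near $0$ and $\int_0^{\pi/2}\varphi(r)\cot r\,dr=\pi^2/24$. The result is $I(\pi/2)\ge e^{-\lambda}u(x)^2v_\ell$. ∎

*Proof of Theorem 1.* Let $\ell=n-m$. By Proposition 2 we may assume $\ell\ge2$, and we normalize $\|f\|=1$. Let $\Pi$ be the common kernel of $\ell-1$ independent standard Gaussian linear forms on $\mathbb C^{n+1}$.

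Restriction to $\Pi$ is an orthogonal projection for the Weyl norm. Apply Lemma 4 for each fixed $\Pi$, and then Fubini's theorem. We find a perturbation of $f$, allowed by Lemma 5 and still denoted by $f$, such that $\delta(f|_\Pi)\ge e^{-CL}$ outside a set of $\Pi$ of probability at most $1/(2e^3\ell^4\mathscr D)$. Outside this set, Proposition 2 shows that the curve $Y=V_f\cap\mathbb P(\Pi)$ satisfies

$$\lambda_1(Y)^{-1}\le T:=Cm^2L/d_* .$$

We use two consequences of the Rice formula [3, Chap. 6]. For smooth real $u$ on $V=V_f$,

$$\mathbb E\operatorname{av}_Y|\nabla_Yu|^2=\frac1\ell\operatorname{av}_V|\nabla u|^2,\qquad\mathbb E\operatorname{Var}_Yu\ge\frac{\operatorname{Var}_Vu}{e^2\ell^4}.\tag{5}$$

The first holds because, by unitary invariance, a random point of $Y$ is uniform on $V$ and its tangent line is uniform in the tangent space.

For the second, let $J(x)=\det(MM^*)$, where $M$ is the $(\ell-1)\times\ell$ matrix of the linear forms on $T_xV$. Two independent uniform points of $Y$ have the joint density

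$$(\ell!)^{-2}\,\big(\sin d_R(x,y)\big)^{-2(\ell-1)}\ \mathbb E\big[J(x)J(y)\mid\text{the forms vanish at }x\text{ and }y\big]$$

with respect to normalized volume on $V\times V$. Under this conditioning, the forms remain standard Gaussian on $T_xV\cap y^\perp$, which has dimension at least $\ell-1$. So $J(x)$ dominates the squared modulus of a Gaussian determinant of size $\ell-1$. That quantity is distributed as a product of independent Gamma variables with parameters $1,\dots,\ell-1$. Hence

$$\mathbb E\log J(x)\ge\sum_{j<\ell}\Big(\log j-\frac1j\Big)\ge\log\frac{\ell!}{e\ell^2},$$

and the same holds for $y$. By Jensen's inequality the joint density is at least $1/e^2\ell^4$. This proves (5), since a variance is half the mean of $(u(x)-u(y))^2$.

We may assume $\lambda=\lambda_1(V)\le1$. Let $u$ be a corresponding eigenfunction with $\operatorname{av}u^2=1$. On the exceptional sections, Lemma 7 bounds $\operatorname{Var}_Yu$ by $e\mathscr D$. So (5) gives

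$$\frac1{e^2\ell^4}\le\frac{T\lambda}\ell+\frac1{2e^2\ell^4},$$

that is, $\lambda^{-1}\le2e^2\ell^3T$. ∎

For Theorem 2 we compare with a perturbed diagonal homotopy.

**PROPOSITION 3.** *Let $m=n$ and $a_j=e^{2\pi ij/n}$, and put $p_j=x_j^{d_j}-x_0^{d_j}$ and $q_j=x_0^{d_j}/a_j$. If $(\tilde p,\tilde q)\notin\Sigma'$ is within $e^{-CnD}$ of $(p,q)$, for a sufficiently large $C$, then $P(X_{\tilde p,\tilde q},t)^2\le C(n+D)$.*

*Proof.* Let $b=1/2n$, and let

$$K=\{t:\ |t|\le2,\ |t-a_j|\ge be^{-D}\text{ for all }j\}.$$

The equations of $p+tq$ are $x_j^{d_j}=(1-t/a_j)x_0^{d_j}$. Let $t\in K$, and let $x$ be a unit vector at which these equations hold up to $e^{-CnD}$. Then $|x_0|\ge c/\sqrt n$, and hence

$$|x_j|^{d_j-1}\ge\tfrac12be^{-D}(c/\sqrt n)^D\qquad\text{for all }j .$$

This bounds the least singular value of the derivative from below. So $\operatorname{dist}(p+tq,\Sigma)\ge e^{-CnD}$ on $K$.

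For a sufficiently small perturbation of the stated size, the segment from $p+tq$ to $\tilde p+t\tilde q$ therefore avoids $\Sigma$ for every $t\in K$. It follows that the two solution curves are isomorphic coverings of $K$. In particular, the covering of $K$ defined by $(\tilde p,\tilde q)$ is Galois with group $G=\prod_j\mathbb Z/d_j$. A small loop around $a_j$ generates the $j$th factor.

Let $r=1-b/2$. By (2), it is enough to bound $P(\sigma_r)$, and we do so using only the energy over $K$. Decompose a function on the covering of $K$ into characters, as in Lemma 6. The invariant component is handled by (3).

Let $u$ be a component whose character is nontrivial on the $j$th factor. Then $|u|$ and $|\nabla u|$ are functions on $K$. Put $\mathscr E=(2\pi)^{-1}\int_K|\nabla u|^2$, and let $\varphi(\tau)^2$ be the mean of $|u|^2$ on the circle $|t-a_j|=be^{-\tau}$. Going once around this circle multiplies $u$ by a nontrivial $d_j$th root of unity. So all its angular frequencies have modulus at least $1/D$, and

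$$\int_0^D\varphi^2\,d\tau\le D^2\mathscr E,\qquad\int_0^D\varphi'^2\,d\tau\le\mathscr E .$$

These inequalities imply $\varphi^2\le4D\mathscr E$ on $[0,D]$.

The annulus $b/2\le|t-a_j|\le b$ and the disc $|t|\le r$ contain a common disc $B$ of radius $b/4$. The mean of $|u|^2$ on $B$ is thus at most $CD\mathscr E$. Work on one sheet over $|t|\le r$, and let $\bar u$ be the mean of $u$ on its boundary. The Sobolev–Poincaré inequality gives $\|u-\bar u\|_{L^4}^2\le C\mathscr E$, so the mean of $|u-\bar u|^2$ on $B$ is at most $Cn\mathscr E$. Hence $|\bar u|^2\le C(n+D)\mathscr E$.

By (3), the mean of $|u|^2$ on $|t|=r$ obeys the same bound. Summing over the sheets and the characters completes the proof. ∎

*Proof of Theorem 2.* Write $P(f,g)=P(X_{f,g},t)$ and $\delta=\delta(f,g)$. Take $\theta=e^{-CL}\le\delta/2$ small enough for Proposition 3. By Lemma 4 there is a triple $(\tilde g,\tilde p,\tilde q)$ within $\theta$ of $(g,p,q)$ such that

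$$\operatorname{dist}(\tilde g,\Sigma),\quad\delta(\tilde p,\tilde g),\quad\delta(\tilde p,\tilde q)\ \ge\ e^{-CL}.$$

Consider the three families of homotopies

$$\big(f,\ g+s(\tilde g-g)\big),\qquad\big(f+s(\tilde p-f),\ \tilde g\big),\qquad\big(\tilde p,\ \tilde g+s(\tilde q-\tilde g)\big).$$

In the second family we use the coordinate $1/t$. In each family the curve is nonsingular at $s=1$ and for $|s|<e^{-CL}$, and hence for all but finitely many $s$. The fixed system, which is $f$, $\tilde g$, or $\tilde p$, is at distance at least $e^{-CL}$ from $\Sigma$. All the systems $f,g,\tilde g,\tilde p,\tilde q$ have norm at most $C\sqrt n$.

So each family satisfies the hypotheses of Proposition 1 with $\eta=e^{-CL}$. Three applications, with $\varepsilon=1/3$, give

$$P(f,g)\le C\,P(\tilde p,\tilde q)+C\sqrt L .$$

By Proposition 3, the right-hand side is at most $C\sqrt L$. ∎

To count Newton steps we need a standard converse to [10, Proposition 2]; compare [6, Chap. 14].

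**LEMMA 8.** *Let $\zeta$ be a simple zero of a square system $F$. If $d_R(x,\zeta)\gamma(F,\zeta)\le c$, for a sufficiently small $c$, then $\alpha(F,x)\le\alpha_0$ with associated zero $\zeta$.*

*Proof.* Let $\gamma=\gamma(F,\zeta)$ and $G=(DF(\zeta)|_{\zeta^\perp})^{-1}F$. Choose unit representatives with $a=\gamma\|x-\zeta\|\le c$. The derivative $DG(\zeta)$ is the orthogonal projection onto $\zeta^\perp$. Taylor expansion at $\zeta$ gives

$$\|G(x)\|\le2\|x-\zeta\|,\qquad\|(DG(x)|_{x^\perp})^{-1}\|\le2,\qquad\|D^jG(x)/j!\|\le\gamma^{j-1}(1-a)^{-j-1}.$$

Hence $\beta(F,x)\le4\|x-\zeta\|$ and $\gamma(F,x)\le C\gamma$, so $\alpha(F,x)\le\alpha_0$. The associated zero is a multiple of $\zeta+v$ with $v\perp\zeta$ and $\|v\|\le1/3\gamma$. For such $v$ we have $\|G(\zeta+v)\|\ge\|v\|/2$, so $v=0$. ∎

*Proofs of Corollaries 1 and 2.* We first recall an argument of Gromov and Milman [14]. Let $\nu$ be the normalized volume, and let $h=2\lambda_1^{-1/2}$. Let $A'$ be the $h$-neighborhood of a set $A$. The Poincaré inequality for $\min(\operatorname{dist}(\cdot,A),h)$ gives

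$$4\nu(A)(1-\nu(A'))\le\nu(A')-\nu(A).$$

Thus $\nu(A')>1/2$ or $\nu(A')\ge3\nu(A)$.

Balls of radius $\pi/2$ have measure at least $1/\mathscr D$. On $V_f$ this is Lemma 7. On $X_{f,g}$ it holds because such a ball maps onto $\mathbb P^1$. So the diameter is at most $\pi+C\lambda_1^{-1/2}\log(2\mathscr D)$. This proves the length bound in Corollary 1. It also proves Corollary 2(a), since a path can be diverted around the ramification points at arbitrarily small cost.

For the NCM sequence in Corollary 1, choose points $\zeta_i$ along the path at spacing at most $c/\gamma(f)$. Let $F_i$ consist of $f$ and the coordinates of the orthogonal projection onto $T_{\zeta_i}V_f$. The inverse of $DF_i(\zeta_i)|_{\zeta_i^\perp}$ sends $(y,0)$ to $Df(\zeta_i)^\dagger y$. Hence $\gamma(F_i,\zeta_i)=\gamma(f,\zeta_i)$, and Lemma 8 applies.

For Corollary 2(b), we normalize Brownian motion to have generator $\Delta$. Started at a regular value, it almost surely avoids the finitely many critical values, and its lift is Brownian motion on $X_{f,g}$. At time $1$ the lift has density at most $C\mathscr D$ with respect to $\nu$, because its projection has bounded density. Its law at time $\tau\ge1$ is therefore within

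$$C\sqrt{\mathscr D}\,e^{-\lambda_1(\tau-1)}\tag{6}$$

of $\nu$ in total variation. For almost every endpoint, continuation along the closing geodesic is a bijection between fibers. It thus carries $\nu$ to the uniform measure on $V_f$. ∎

## 3. PROOF OF THEOREM 3

We construct a random path from $\zeta$ whose endpoint is almost uniform on $V_g$, and we count the Newton steps along it. It suffices to obtain failure probability $C\varepsilon$.

Let $R^2=2N/\varepsilon$. With probability at least $1-\varepsilon$ we have $\|f\|^2+\|g\|^2\le R^2$, and we work on this event. Represent a point $z$ of $X=X_{f,g}$ by a system $h=t_0f+t_1g$ with $|t_0|^2+|t_1|^2=1$, together with a unit zero $x$ of $h$. Put

$$\kappa=\|Dh(x)^\dagger\|,\qquad\rho(z)=4D^2R^2\kappa^2 .$$

We have $\kappa DR\ge1$, so $\rho\ge4$. At the ramification points, $\rho=\infty$.

**LEMMA 9.** *The function $1/\rho$ is $1$-Lipschitz on $X$. Two points $z,z'$ at distance at most $c/\rho(z)$ form a step of an NCM sequence.*

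*Proof.* Along a path of unit speed we can choose representatives with $\|\dot h\|\le R$ and $\|\dot x\|\le\kappa R$. The matrix $Dh(x)$ then moves at speed at most $DR+D^2R^2\kappa\le2D^2R^2\kappa$. So does its least singular value $1/\kappa$. This proves the first assertion.

On the ball of radius $c/\rho(z)$ about $z$, the number $\kappa$ changes by at most a factor $2$. Hence $d_R(x,x')\le2c\kappa R/\rho$ and $\gamma(h',x')\le2D^2\kappa R$. The product of these is at most $c$, and Lemma 8 applies. ∎

For fixed $t$, the system $h$ is standard Gaussian. Beltrán and Pardo [4] proved that, at a uniformly chosen zero, $\operatorname{Diag}(d_i^{-1/2})Dh(x)$ has the singular values of an $n\times(n+1)$ standard complex Gaussian matrix $M$. Now $\|M^\dagger\|^2$ is at most the sum, over the rows, of the inverse squared distance from that row to the span of the others. Each squared distance is less than $y$ with probability at most $y^2/2$. Since $\kappa\le\|M^\dagger\|$, we obtain

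$$\operatorname{Prob}(\rho>s)\le A/s^2,\qquad A=8n^3D^4R^4 .$$

Consequently, for $S\ge1$,

$$\mathbb E\rho\le2\sqrt A,\qquad\mathbb E\big[\rho^2\,1_{\rho\le S}\big]\le1+2A\log S .\tag{7}$$

Let $b(s)$ be Brownian motion on $\mathbb P^1$, independent of $f,g,\zeta$, with $b(0)$ uniformly distributed. Continue $\zeta$ along the geodesic from $0$ to $b(0)$, then along $b$ up to a time $\tau$, and then along the geodesic from $b(\tau)$ to $\infty$. This ends at a zero $\xi'$ of $g$. Given $f$ and $g$, the lifted Brownian motion $z(s)$ is stationary, with the normalized area $\nu$ as its law.

Rescaling $(f,g)$ does not change $X$, so we may apply Lemma 4 to a uniform point of the unit ball. By Theorem 2, $\lambda_1(X)^{-1}\le C(nD+\log(1/\varepsilon))$ with probability at least $1-\varepsilon$. Take

$$\tau=C\big(nD+\log(1/\varepsilon)\big)\log(2\mathscr D/\varepsilon).$$

By (6), the laws of $(f,g,\zeta,\xi')$ and $(f,g,\zeta,\xi)$ differ by at most $2\varepsilon$ in total variation. The existence of a short NCM sequence depends only on this quadruple. So it remains to count the steps along our path.

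By Lemma 9, each of the two geodesic pieces needs at most $1+C\int\rho$ steps. Along them the zero is uniform in its fiber. By (7), the expected number of steps is at most $C\sqrt A$.

For the Brownian piece, set $\log S=C\tau A/\varepsilon$. We first show that $z(s)$ is unlikely to leave $\Omega=\{\rho<S\}$ before time $\tau$. Let $\varphi$ equal $1$ where $\rho\le\sqrt S$, equal $0$ where $\rho\ge S$, and be linear in $\log\rho$ in between. By Lemma 9, $|\nabla\varphi|\le2\rho/\log S$. Let $T_\tau$ be the heat semigroup killed outside $\Omega$. Given $f$ and $g$, the probability of staying in $\Omega$ is

$$\langle1,T_\tau1\rangle\ge\langle\varphi,T_\tau\varphi\rangle\ge\int\varphi^2d\nu-\tau\int|\nabla\varphi|^2d\nu ,$$

where the last inequality follows from the spectral theorem. Averaging over $f$ and $g$ and using (7), we see that the probability of leaving is at most

$$\frac AS+\frac{4\tau(1+2A\log S)}{(\log S)^2}\le\varepsilon .$$

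Define stopping times as follows. Put $\tau_0=0$ and $\rho_i=\rho(z(\tau_i))$. Let $\tau_{i+1}$ be the earlier of $\tau_i+\rho_i^{-2}$ and the next exit time from the ball of radius $c/\rho_i$ about $z(\tau_i)$. By Lemma 9, this ball is a spherical cap on which $\rho$ is within a factor $2$ of $\rho_i$. So the conditional expectation of $\int_{\tau_i}^{\tau_{i+1}}\rho^2ds$ is bounded below by a positive universal constant.

Let $I$ be the number of indices with $\tau_i<\tau$ and $\rho_i\le S$. Stationarity and (7) give

$$\mathbb EI\le C\,\mathbb E\int_0^{\tau+1}\rho^2\,1_{\rho\le2S}\,ds\le C\tau A\log S .$$

If the path stays in $\Omega$, the points $z(\tau_i)$ with $\tau_i<\tau$, followed by $z(\tau)$, form an NCM sequence of complexity $I$. By Markov's inequality, with probability at least $1-C\varepsilon$ the three pieces together need at most $C(\tau A/\varepsilon)^2$ steps. Since $n,D\le N$, this is at most $(N/\varepsilon)^C$. ∎

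## REFERENCES

1. Ancona, M., and Gayet, D. (2023), Metric and spectral aspects of random complex divisors, arXiv:2311.09679.
2. Ancona, M., and Gayet, D. (2025), Lower bound for the Cheeger constant of random complex curves, arXiv:2503.01489.
3. Azaïs, J.-M., and Wschebor, M. (2009), "Level Sets and Extrema of Random Processes and Fields," Wiley, Hoboken, NJ.
4. Beltrán, C., and Pardo, L. M. (2011), Fast linear homotopy to find approximate zeros of polynomial systems, *Found. Comput. Math.* **11**, 95–129.
5. Beltrán, C., and Shub, M. (2009), Complexity of Bezout's theorem. VII. Distance estimates in the condition metric, *Found. Comput. Math.* **9**, 179–195.
6. Blum, L., Cucker, F., Shub, M., and Smale, S. (1998), "Complexity and Real Computation," Springer-Verlag, New York.
7. Bogomolov, F. (1994), On the diameter of plane algebraic curves, *Math. Res. Lett.* **1**, 95–98.
8. Bürgisser, P., and Cucker, F. (2013), "Condition: The Geometry of Numerical Algorithms," Springer-Verlag, Berlin.
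9. Dai, X., and Yoshikawa, K.-I. (2025), Degeneration of Riemann surfaces and small eigenvalues of the Laplacian, arXiv:2509.06151.
10. Dedieu, J.-P., and Smale, S. (1998), Some lower bounds for the complexity of continuation methods, *J. Complexity* **14**, 454–465.
11. Duff, T., Hill, C., Jensen, A., Lee, K., Leykin, A., and Sommars, J. (2019), Solving polynomial systems via homotopy continuation and monodromy, *IMA J. Numer. Anal.* **39**, 1421–1446.
12. Feng, S.-T., and Schumacher, G. (1999), On the diameter of plane curves, *Compositio Math.* **119**.
13. Gromov, M. (1992), Spectral geometry of semi-algebraic sets, *Ann. Inst. Fourier* **42**, 249–274.
14. Gromov, M., and Milman, V. D. (1983), A topological application of the isoperimetric inequality, *Amer. J. Math.* **105**, 843–854.
15. Hain, R. (1990), Biextensions and heights associated to curves of odd genus, *Duke Math. J.* **61**, 859–898.
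16. Hamano, S., Maitani, F., and Yamaguchi, H. (2011), Variation formulas for principal functions. II. Applications to variation for harmonic spans, *Nagoya Math. J.* **204**, 19–56.
17. Heintz, J. (1983), Definability and fast quantifier elimination in algebraically closed fields, *Theor. Comput. Sci.* **24**, 239–277.
18. Lairez, P. (2020), Rigid continuation paths. I. Quasilinear average complexity for solving polynomial systems, *J. Amer. Math. Soc.* **33**, 487–526.
19. Li, P., and Tian, G. (1995), On the heat kernel of the Bergmann metric on algebraic varieties, *J. Amer. Math. Soc.* **8**, 857–877.
20. Shub, M., and Smale, S. (1993), Complexity of Bézout's theorem. I. Geometric aspects, *J. Amer. Math. Soc.* **6**, 459–501.
21. Sommese, A. J., and Wampler, C. W. (2005), "The Numerical Solution of Systems of Polynomials Arising in Engineering and Science," World Scientific, Singapore.
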